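\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HS}{\mathcal{S}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\begin{center}
{\LARGE\bf How accurate is the residual-based bootstrap\\[2mm] for the mean of a functional autoregression?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the squared Mallows distance between the law of the normalized sample mean of a functional autoregression and its residual-based bootstrap approximation. We assume subgaussian innovations, a Hilbert-Schmidt autoregressive operator of operator norm below 1, and covariance eigenvalues $\lambda_j$ which decrease regularly, at least like $j^{-\alpha}$ with $\alpha>2$ and at most geometrically. The fit uses $k\le n^{1/2-\delta}$ principal components with $\lambda_k\ge n^{-1/\delta}$. For each individual process, we bound the error from both sides by an explicit sum of a bias and a variance term, up to a remainder of order $1/n+\lambda_k/\sqrt n$. If the singular values of the operator are bounded by $s_1\ge s_2\ge\ldots$, the worst case error has the exact order $\lambda_k+L_n/n$, where $L_n$ is the first $m$ with $s_1\cdots s_m\le n^{-1/2}$. No method has a worst case error of smaller order than $L_n/n$, and the bootstrap attains this order if it keeps all components with empirical eigenvalue at least $1/n$. For the values of $k$ covered by the existing consistency theorem, the error can exceed $n^{-1/8}$.
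\end{abstract}

\section{Introduction}

Since the monograph of \citet{Bosq}, the basic model for a time series with values in a Hilbert space $\mathcal H$ has been the functional autoregression of order 1, or FAR(1)-process,
\begin{equation}\label{FAR}
X_t=\Psi(X_{t-1})+\epsilon_t ,
\end{equation}
with a linear operator $\Psi$ and i.i.d.\ innovations $\epsilon_t$. Estimating $\Psi$ is an ill-posed problem, which is commonly regularized by keeping only $k$ empirical principal components. Estimation and prediction in this model are well studied. \citet{Mas} proves asymptotic normality of the predictor, \citet{HK} obtain consistency with a data-driven $k$, \citet{CP} give rates for a Tikhonov estimate, and \citet{MR} derive minimax bounds for prediction.

The theory of resampling for such data is mainly concerned with consistency; compare \citet{PR} for the stationary bootstrap, \citet{Pap} for a sieve bootstrap and \citet{RKP} for a frequency domain method. Our starting point is the work of \citet{FN} on the residual-based bootstrap. For the sample mean $\bar X_n$, its bootstrap version $\bar X_n^*$ and the Mallows metric $d_2$, their Theorem 4.1 states that
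$$
\Delta_n=n\,d_2^2(\bar X_n,\bar X_n^*)
$$
tends to 0 in probability. They need only fourth moments, but $k=k_n$ has to grow slowly. If $\lambda_j$ are the eigenvalues of the covariance operator and $a_j$ is the distance from $\lambda_j$ to the nearest other eigenvalue, their conditions imply
\begin{equation}\label{FNcond}
\frac1{\lambda_{k}}\sum_{j=1}^{k}\frac1{a_j}=O(n^{1/4}).
\end{equation}
For scalar autoregressions, the accuracy of this bootstrap has long been understood \citep{Bose}. We are not aware of any rate, upper or lower, for $\Delta_n$ in the functional case.

We show in this paper how small $\Delta_n$ can be made, assuming subgaussian innovations and regularly decreasing eigenvalues with $\lambda_j=O(j^{-\alpha})$, $\alpha>2$. In the range $k\le n^{1/2-\delta}$, $\lambda_k\ge n^{-1/\delta}$, our main theorem gives matching upper and lower bounds for each individual process, up to a small remainder. The worst case error turns out to be of exact order
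\begin{equation}\label{rate}
\lambda_k+\frac{L_n}{n},\qquad L_n=\min\{m:\ s_1\cdots s_m\le n^{-1/2}\},
\end{equation}
where $s_j$ bounds the $j$-th singular value of $\Psi$.

The term $k/n$, familiar from prediction, does not occur in (\ref{rate}). One should therefore use many components, so many that the estimate of $\Psi$ may be unbounded in probability. Arguments based on its consistency in operator norm, like those of \citet{FN}, do not reach this range. In contrast, we exhibit one Gaussian process for which $\Delta_n$ exceeds $n^{-1/8}$ for every choice of $k_n$ obeying (\ref{FNcond}).

We also show that no method can remove the term $L_n/n$. Its closest relatives are found in spectral estimation. The variance of an autoregressive spectral estimate is proportional to the fitted order \citep{Berk}, and flat-top kernels have squared error of order $\log n/n$ for geometrically decreasing autocovariances \citep{Politis}. The number $L_n$ is, up to constants, the order of the longest scalar autoregression which a FAR(1)-process can hide in its leading components. It is always of smaller order than $\log n$.

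In section \ref{secmod} we state the assumptions and recall the estimates.

In section \ref{secbv} we introduce the bias and variance terms and determine how large they can be.

In section \ref{secboot} we give the results on the bootstrap and the lower bound for arbitrary methods.

The proofs of the theorems are collected in the appendix.

\section{The Model, the Assumptions and the Estimates}\label{secmod}

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_\HS$ the Hilbert-Schmidt norm and $A^T$ the adjoint, and $A\preceq B$ means that $B-A$ is positive semidefinite. We set $(y\otimes z)(x)=\langle y,x\rangle z$ and $i\vee j=\max(i,j)$. The squared Mallows distance $d_2^2$ of two laws is the infimum of $\E\|X-Y\|^2$ over their couplings \citep{BF}. Random variables appearing as arguments of $d_2$ stand for their laws.

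We observe $X_0,\ldots,X_n$ from the stationary solution of (\ref{FAR}). Let $\Gamma=\E X_t\otimes X_t$ and $\Sigma=\E\epsilon_t\otimes\epsilon_t$, so that $\Sigma=\Gamma-\Psi\Gamma\Psi^T$. The eigenvalues and orthonormal eigenvectors of $\Gamma$ are denoted by $\lambda_j,v_j$.

We fix $\kappa\ge1$, $\alpha>2$, $0<a<2^{-\alpha}$ and a square summable sequence $1>s_1\ge s_2\ge\ldots>0$. Let $\M$ be the class of all FAR(1)-processes satisfying

\medskip\noindent
i) $\E\epsilon_t=0$ and $\E\exp\langle\epsilon_t,x\rangle\le\exp(\kappa\langle\Sigma x,x\rangle/2)$ for all $x\in\mathcal H$,\\[1mm]
ii) $\Psi$ is compact, and its $j$-th singular value is at most $s_j$ for all $j$,\\[1mm]
iii) $\Gamma$ is injective, $\frac12\le\lambda_1\le2$, and $a\le\lambda_{j+1}/\lambda_j\le\big(j/(j+1)\big)^{\alpha}$ for all $j$.

\medskip
Gaussian innovations satisfy i). Every Hilbert-Schmidt operator with $\|\Psi\|<1$ satisfies ii) for some sequence $(s_j)$. Condition iii) covers polynomial and geometric decay; its upper bound says that $j^\alpha\lambda_j$ is nonincreasing, a type of condition also used by \citet{MR}. All processes in $\M$ fulfil the model assumptions of \citet{FN}. As there, $\Sigma$ may be singular, and no relation between $\Psi$ and the $v_j$ is imposed.

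The estimates are
$$
\bar X_n=\frac1n\sum_{t=0}^{n-1}X_t,\qquad
\hat\Gamma_n=\frac1n\sum_{t=0}^{n-1}X_t\otimes X_t,\qquad
\hat C_n=\frac1n\sum_{t=0}^{n-1}X_t\otimes X_{t+1},
$$
and, with the eigenvalues and eigenvectors $\hat\lambda_j,\hat v_j$ of $\hat\Gamma_n$,
$$
\hat\Psi_n=\hat C_n\hat\Gamma_n^\dagger,\qquad
\hat\Gamma_n^\dagger=\sum_{j\le k}\hat\lambda_j^{-1}\hat v_j\otimes\hat v_j,\qquad
\hat\Pi_k=\sum_{j\le k}\hat v_j\otimes\hat v_j .
$$
If $\hat\lambda_k=\hat\lambda_{k+1}$, which will have vanishing probability, any convention may be used. The population versions of the last two operators are $\Gamma_k^\dagger$ and $\Pi_k$. We fix $0<\delta<\frac12$ and call $k\ge1$ \textit{admissible} if
\begin{equation}\label{adm}
k\le n^{1/2-\delta}\qquad\text{and}\qquad\lambda_k\ge n^{-1/\delta}.
\end{equation}

Unless stated otherwise, $c,C$ are positive constants which depend only on $\kappa,\alpha,a,(s_j),\delta$ and may change from line to line. The symbol $O_p$ is meant uniformly: $\xi=O_p(b)$ if for each $\varepsilon>0$ there are $C_\varepsilon,n_\varepsilon$ such that $\pr(|\xi|>C_\varepsilon b)\le\varepsilon$ for all $n\ge n_\varepsilon$, all processes in $\M$ and all admissible $k$.

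\section{Bias and variance of the truncated model}\label{secbv}

The limit law of $\sqrt n\bar X_n$ is $N(0,\Omega)$, where $\Omega=R\Sigma R^T$ and $R=(I-\Psi)^{-1}$. A fit with $k$ components aims at $\Psi_k=\Psi\Pi_k$ instead of $\Psi$. The corresponding residuals
$$
u_t=X_t-\Psi_kX_{t-1}=\epsilon_t+\Psi(I-\Pi_k)X_{t-1}
$$
have the covariance operator $\Sigma_k=\Gamma-\Psi_k\Gamma\Psi_k^T\succeq\Sigma$. Treating them as independent leads to
\begin{equation}\label{Omk}
\Omega_k=R_k\Sigma_kR_k^T=R_k\Gamma+\Gamma R_k^T-\Gamma,\qquad R_k=(I-\Psi_k)^{-1}.
\end{equation}
The same identity holds for $\Omega$, with $R$ in place of $R_k$. Let $\omega_1\ge\omega_2\ge\ldots$ be the positive eigenvalues of $\Omega_k$, with orthonormal eigenvectors $e_j$. We define
$$
B_k=d_2^2\big(N(0,\Omega),N(0,\Omega_k)\big),\qquad
V_k=\sum_{i,j}\omega_{i\vee j}\,\ell_j,\qquad
\ell_j=\omega_j\langle\Gamma_k^\dagger e_j,e_j\rangle .
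$$
The numbers $\ell_j$ compare the long-run covariance with the marginal covariance on the retained components. Their size is governed by
$$
\pi_m=s_1\cdots s_m,\qquad L(x)=\min\{m\ge1:\ \pi_m^2\le1/x\},\qquad L_n=L(n).
$$

\begin{thm}\label{thmbv}
a) For all processes in $\M$ and all $k\ge1$,
$$
B_k\le C\lambda_k,\qquad V_k\le C\min\{L(1/\lambda_k),\,1+\mathrm{rank}\,\Psi\}.
$$
b) Let $\Gamma$ satisfy iii), and let $y=\sum_jy_jv_j$ be a unit vector with $y_1^2=\frac12$. There is a Gaussian process in $\M$ with covariance operator $\Gamma$ and $\Psi$ of rank 1 such that
$$
B_k\ge c\Big(\sum_{j>k}y_j^2\sqrt{\lambda_j}\Big)^2\quad\text{for all }k\ge1 .
$$
c) Let $\Gamma$ satisfy iii). There is a Gaussian process in $\M$ with covariance operator $\Gamma$ such that $V_k\ge cL(1/\lambda_k)$ for all $k\ge1$.
\end{thm}

The choice $y=(v_1+v_{k+1})/\sqrt2$ in b) gives $B_k\ge c\lambda_k$. Hence the orders $\lambda_k$ and $L(1/\lambda_k)$ in a) are attained for every eigenvalue sequence allowed by iii). The next lemma shows how slowly $L_n$ grows.

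\begin{lemma}\label{lemL}
a) $L(x^q)\le qL(x)$ for integers $q\ge1$. Moreover, $L_n\to\infty$ and $L_n=O(\log n/\log\log n)$.\\
b) If $s_j=bj^{-\beta}$ with $0<b<1$, $\beta>\frac12$, then $L_n\sim\log n/(2\beta\log\log n)$.\\
c) If $s_j=b^j$ with $0<b<1$, then $L_n\sim\sqrt{\log n/\log(1/b)}$.
\end{lemma}
\begin{proof}
a) follows from $0<\pi_{qm}\le\pi_m^q$ and $\pi_m^2\le(\sum_js_j^2/m)^m$. In b) we have $-\log\pi_m^2\sim2\beta m\log m$, and in c) we have $\pi_m^2=b^{m(m+1)}$.
\end{proof}

\section{The accuracy of the residual-based bootstrap}\label{secboot}

We use the procedure of \citet{FN} without modification.

\textbf{1)} Compute $\hat\epsilon_t=X_t-\hat\Psi_nX_{t-1}$, $1\le t\le n$, subtract their average, and draw $\epsilon_1^*,\ldots,\epsilon_n^*$ with replacement from the centered values.

\textbf{2)} Start from $X_0^*=0$ or $X_0^*=X_0$, and set $X_t^*=\hat\Psi_nX_{t-1}^*+\epsilon_t^*$.

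\noindent
Let $\bar X_n^*=n^{-1}\sum_{t=0}^{n-1}X_t^*$. Laws of bootstrap quantities, and the expectation $\E^*$, are conditional on the data. Thus $\Delta_n=n\,d_2^2(\bar X_n,\bar X_n^*)$ is a random variable.

\subsection{The error for a given process}

\begin{thm}\label{thmmain}
Consider a process in $\M$ and an admissible $k$, and let $r_n=1/n+\lambda_k/\sqrt n$.\\
a) We have
$$
\big(\sqrt{\Delta_n}-\sqrt{B_k}\big)^2=O_p\Big(\frac{V_k}n+r_n\Big),\quad\text{and hence}\quad
\Delta_n=O_p\Big(B_k+\frac{V_k}n+r_n\Big).
$$
b) There are constants $c,C,n_0$ such that, if $n\ge n_0$ and $B_k+V_k/n\ge Cr_n$,
$$
\pr\Big(\Delta_n\ge c\Big(B_k+\frac{V_k}n\Big)\Big)\ge c .
$$
\end{thm}

In particular, for admissible $k_n$ with $\lambda_{k_n}=O(1/n)$, the bootstrap has the parametric accuracy $\Delta_n=O_p(1/n)$ if and only if $V_{k_n}$ stays bounded. By Theorem \ref{thmbv}, this holds whenever $\Psi$ has finite rank, and it fails for the fixed process in part c) of that theorem.

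\subsection{Choosing the number of principal components}

\begin{thm}\label{thmk}
a) For processes in $\M$ and admissible $k$, we have $\Delta_n=O_p(\lambda_k+L_n/n)$. Conversely, for every $\Gamma$ satisfying iii), all large $n$ and every admissible $k$, there is a Gaussian process in $\M$ with covariance operator $\Gamma$ and
$$
\pr\big(\Delta_n\ge c(\lambda_k+L_n/n)\big)\ge c .
$$
b) If $k$ is the number of eigenvalues $\hat\lambda_j\ge1/n$, then $\Delta_n=O_p(L_n/n)$ uniformly over $\M$.\\
c) There is a Gaussian process in $\M$ with $\lambda_j=j^{-\alpha}$ and $\Psi$ of rank 1 such that $\pr(\Delta_n\ge n^{-1/8})\to1$ for every sequence $k=k_n$ satisfying (\ref{FNcond}).\\
d) Consider a process in $\M$ with $\lambda_j=j^{-\alpha}$ and $\Psi=0$. If $k_n$ is admissible and $\lambda_{k_n}=O(L_n/n)$, then $\|\hat\Psi_n\|$ is not bounded in probability.
\end{thm}

By a), an admissible sequence gives the worst case order $L_n/n$ exactly when $\lambda_{k_n}=O(L_n/n)$. The rule in b) achieves this order without knowledge of $\kappa,\alpha,a$ or $(s_j)$. Part d) shows that this accuracy can be incompatible with consistency of $\hat\Psi_n$.

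The assumption $\alpha>2$ cannot be relaxed to any $\alpha<2$. The bootstrap law is concentrated on the span of $X_0,\ldots,X_n$. For i.i.d.\ Gaussian data with $\lambda_j=j^{-\alpha}$, $1<\alpha<2$, we therefore have $\Delta_n\ge\sum_{j>n+1}\lambda_j\ge cn^{1-\alpha}$ for every $k$. We do not treat the boundary case $\alpha=2$, nor rates for the bootstrap of $\hat\Gamma_n$ and $\hat C_n$.

\subsection{A lower bound for arbitrary methods}

By a method we mean any measurable rule which assigns to $X_0,\ldots,X_n$ a law $\hat H_n$ on $\mathcal H$. This includes block and sieve bootstraps and normal approximations with estimated covariance.

\begin{thm}\label{thmlow}
Let $(\lambda_j^0)$ satisfy $\lambda_1^0=1$ and the inequalities in iii) with constants $a'>a$, $\alpha'>\alpha$. For all large $n$, there are two Gaussian processes in $\M$, with eigenvalues $\lambda_j^0(1+o(1))$ uniformly in $j$, such that every method satisfies
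$$
\pr\Big(d_2^2\big(\hat H_n,\sqrt n\bar X_n\big)\ge c\,\frac{L_n}n\Big)\ge\frac13
$$
for at least one of them.
\end{thm}

So $L_n/n$ is the minimax rate over $\M$ for every sequence $(s_j)$, and the bootstrap of Theorem \ref{thmk} b) attains all these rates simultaneously.

\section{Appendix - Auxiliary Results and Proofs}

We repeatedly use that, for a unit vector $v$,
\begin{equation}\label{sd}
d_2(X,Y)\ge\big|(\E\langle X,v\rangle^2)^{1/2}-(\E\langle Y,v\rangle^2)^{1/2}\big| .
\end{equation}
The first lemma explains the appearance of $L$. It combines a singular value bound for Krylov spaces, of the kind used in numerical analysis by \citet{Moret}, with the classical Takenaka-Malmquist basis of rational functions (compare \citealp{NG}).

\begin{lemma}\label{lemkry}
For processes in $\M$, $k\ge1$ and $x>0$,
$$
\Omega_k\preceq C\min\{L(x),1+\mathrm{rank}\,\Psi\}\,(\Gamma+x^{-1}I).
$$
\end{lemma}
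\begin{proof}
Let $A=\Psi_k^T$, whose singular values are bounded by those of $\Psi$. Fix a unit vector $u$, complexify $\mathcal H$, and put $f(z)=(I-zA)^{-1}u$. Write $\|\cdot\|_2$ for the $L^2$-norm with respect to the uniform distribution on $|z|=1$. Since $\Gamma=\sum_{h\ge0}\Psi_k^h\Sigma_k(\Psi_k^h)^T$,
$$
\langle\Gamma u,u\rangle=\|\Sigma_k^{1/2}f\|_2^2,\qquad
\langle\Omega_ku,u\rangle=\|\Sigma_k^{1/2}f(1)\|^2 .
$$
Let $P$ be the orthogonal projection onto $\mathcal K=\mathrm{span}(u,\ldots,A^{m-1}u)$. Let $H$ be the restriction of $PA$ to $\mathcal K$, and set
$$
g(z)=(I-zH)^{-1}u,\qquad Q(z)=\det(I-zH)=\prod_j(1-\nu_jz),\qquad|\nu_j|\le s_1 .
$$
Then $Qg$ is a polynomial of degree less than $\dim\mathcal K\le m$. The scalar rational functions of this form have the orthonormal basis
$$
\frac{\sqrt{1-|\nu_j|^2}}{1-\nu_jz}\prod_{l<j}\frac{z-\bar\nu_l}{1-\nu_lz},\qquad1\le j\le\dim\mathcal K ,
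$$
whose squared moduli at $z=1$ are at most $(1+s_1)/(1-s_1)$. By Cauchy-Schwarz,
\begin{equation}\label{TM}
\|\Sigma_k^{1/2}g(1)\|^2\le Cm\|\Sigma_k^{1/2}g\|_2^2 .
\end{equation}

If $\dim\mathcal K<m$, then $\mathcal K$ is invariant under $A$ and $f=g$. Otherwise let $w=(I-P)A^mu$. For the volumes of the spanned parallelepipeds, we have
$$
\|w\|\,\mathrm{vol}(u,\ldots,A^{m-1}u)=\mathrm{vol}(u,\ldots,A^mu)\le\mathrm{vol}(Au,\ldots,A^mu)\le\pi_m\mathrm{vol}(u,\ldots,A^{m-1}u).
$$
So $\|w\|\le\pi_m$, and $w=0$ if $m>\mathrm{rank}\,\Psi$.

As $H^hu=A^hu$ for $h<m$, the polynomial $Q(z)(I-P)Ag(z)$ starts with the term $z^{m-1}w$. Its degree is less than $m$, so it equals that term. From $(I-zA)g=u-z(I-P)Ag$ we get
$$
f(z)-g(z)=z^m(I-zA)^{-1}w/Q(z).
$$
On $|z|=1$, this has norm at most $\pi_m(1-s_1)^{-m-1}$. The norm is also at most $2s_1^m/(1-s_1)$, because the first $m$ Taylor coefficients of $f$ and $g$ agree. Take an integer $q$ with $s_1^{q-1}\le1-s_1$. The geometric mean of the two bounds, with weights $1/q$ and $1-1/q$, gives $\|f(z)-g(z)\|\le C\pi_m^{1/q}$.

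Hence $\|f(z)-g(z)\|^2\le C/x$ on $|z|=1$ for $m=\min\{qL(x),1+\mathrm{rank}\,\Psi\}$. Inserting this into both sides of (\ref{TM}) and using $\|\Sigma_k\|\le2$ proves the lemma.
\end{proof}

\begin{proof}(\textbf{Theorem \ref{thmbv}})\\
\textbf{a)} By (\ref{Omk}), $\|(I-\Pi_{j-1})\Omega_k(I-\Pi_{j-1})\|\le C\lambda_j$. The min-max principle yields
\begin{equation}\label{omega}
\omega_j\le C\lambda_j\le Cj^{-\alpha},\qquad\sum_{i,j}\omega_{i\vee j}\le C,
\end{equation}
and likewise for the eigenvalues of $\Omega$. Since $\omega_je_j\otimes e_j\preceq\Omega_k$, Lemma \ref{lemkry} with $x=1/\lambda_k$ gives
\begin{equation}\label{ell}
\ell_j\le\big\|(\Gamma_k^\dagger)^{1/2}\Omega_k(\Gamma_k^\dagger)^{1/2}\big\|\le C\min\{L(1/\lambda_k),1+\mathrm{rank}\,\Psi\}.
\end{equation}
This proves the bound on $V_k$. Next, $R_k=R-R\Psi(I-\Pi_k)R_k$ implies
$$
R_ku_t-R\epsilon_t=R\Psi(I-\Pi_k)(X_{t-1}-R_ku_t).
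$$
A centered Gaussian pair with the joint covariance of $(R_ku_t,R\epsilon_t)$ couples $N(0,\Omega_k)$ and $N(0,\Omega)$. Therefore
$$
B_k\le2\|R\|^2\|\Psi\|_\HS^2\,\|(I-\Pi_k)(\Gamma+\Omega_k)(I-\Pi_k)\|\le C\lambda_k .
$$

\textbf{b)} Let $\Psi=\frac{s_1}2\,y\otimes\Gamma^{1/2}y$. Then $\|\Psi\|\le s_1$ and $\Psi\Gamma\Psi^T\preceq\Gamma/2$. Gaussian innovations with $\Sigma=\Gamma-\Psi\Gamma\Psi^T$ give a process in $\M$ with covariance operator $\Gamma$. We have $\Psi_k^2=\gamma_k\Psi_k$ with $\gamma_k=\frac{s_1}2\sum_{j\le k}y_j^2\sqrt{\lambda_j}$, and $c\le\gamma_1\le\gamma_k\le1/\sqrt2$. So $R_k=I+\Psi_k/(1-\gamma_k)$, and (\ref{Omk}) gives
$$
\langle\Omega_kv_1,v_1\rangle=\lambda_1\Big(1+\frac{2\gamma_1}{1-\gamma_k}\Big).
$$
The same formula with $k=\infty$ holds for $\Omega$. By (\ref{sd}), $\sqrt{B_k}\ge c(\gamma_\infty-\gamma_k)$.

\textbf{c)} Let $i_1=1$, let $i_{j+1}$ be the first index $i$ with $\lambda_i\le\lambda_{i_j}s_j^2/4$, and put $\mu_j=\lambda_{i_j}$. Fix an integer $q$ with $s_1^{2(q-1)}\le a/8$. By iii),
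\begin{equation}\label{chain}
as_j^2/4\le\mu_{j+1}/\mu_j\le s_j^2/4,\qquad\mu_{m+1}\ge\tfrac12(a/4)^m\pi_m^2\ge\pi_m^{2q}.
\end{equation}
With independent standard normal variables $Z_t,Z_{t,i}$, set
\begin{equation}\label{shift}
X_t=\sum_j\sqrt{\mu_j}\,Z_{t+1-j}\,v_{i_j}+\sum_{i\notin\{i_j\}}\sqrt{\lambda_i}\,Z_{t,i}\,v_i .
\end{equation}
This is a FAR(1)-process with covariance operator $\Gamma$, where $\Psi v_{i_j}=\sqrt{\mu_{j+1}/\mu_j}\,v_{i_{j+1}}$ and $\Psi v_i=0$ for the other indices. It belongs to $\M$ by (\ref{chain}).

Let $m$ be the largest $j$ with $i_j\le k$. As $\Psi^Tv_1=0$, we have $\Omega_kv_1=\lambda_1R_kv_1=\sqrt{\lambda_1}\sum_{j\le m+1}\sqrt{\mu_j}\,v_{i_j}$. Keeping only the terms $i=j$ in $V_k$,
$$
V_k\ge\tr(\Omega_k\Gamma_k^\dagger\Omega_k)\ge\langle\Gamma_k^\dagger\Omega_kv_1,\Omega_kv_1\rangle=\lambda_1m .
$$
Finally, $\pi_{qm}^2\le\pi_m^{2q}\le\mu_{m+1}<\lambda_k$, so $L(1/\lambda_k)\le qm$.
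\end{proof}

Next we need a normal approximation in $d_2$ whose constant does not depend on the dimension. The proof adapts the interpolation and exchangeable pair argument of \citet{Bonis}. For recent related bounds, compare \citet{Fang} and \citet{Ruan}. We give the details because we have to allow for a perturbed covariance and can control moments only coordinatewise.

Let $\omega_1\ge\ldots\ge\omega_d>0$. For a $d\times d$ matrix $A$, put $[A]^2=\sum_{i,j\le d}\omega_{i\vee j}A_{ij}^2$. For a centered random vector $\eta\in\mathbb R^d$ with independent copies $\eta_1,\ldots,\eta_n$, let $H(\eta)$ be the law of $\mathrm{diag}(\sqrt{\omega_j})\,n^{-1/2}\sum_l\eta_l$.

\begin{lemma}\label{lemclt}
a) Let $\eta$ have coordinates $\eta^{(j)}$ and covariance matrix $K$. Assume $\|K\|\le C_0$, and $\omega_j\le C_0j^{-\alpha}$ and $\E\exp((\eta^{(j)})^2/C_0)\le C_0j^2$ for all $j$. Then, with $C$ depending only on $C_0$ and $\alpha>2$,
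$$
d_2\big(H(\eta),N(0,\mathrm{diag}(\omega_j))\big)\le C\big(n^{-1/2}+[K-I]\big).
$$
b) For any centered $\eta,\eta'$ with covariance matrices $K,K'$,
$$
[K-K']\le\big(\|K\|^{1/2}+\|K'\|^{1/2}\big)\,d_2\big(H(\eta),H(\eta')\big).
$$
\end{lemma}
\begin{proof}
\textbf{a)} We measure transport costs by $\|x\|_\omega^2=\sum_j\omega_jx_j^2$ and have to compare $Y=n^{-1/2}\sum_l\eta_l$ with an independent standard normal vector $Z$. Let $\sigma_j^2=Aj^{\alpha/2}/n$, with a constant $A$ to be chosen. For $0\le t\le1$, put
$$
Y_t=\varrho Y+D_tZ,\qquad\varrho=\sqrt{1-t},\qquad D_t=\mathrm{diag}\big((t+\sigma_j^2)^{1/2}\big).
$$
Both $\E\|Y_0-Y\|_\omega^2$ and $\E\|Y_1-Z\|_\omega^2$ are at most $\sum_j\omega_j\sigma_j^2\le C/n$.

We construct random vectors $F_t$ with $\frac d{dt}\E f(Y_t)=\E\langle F_t,\nabla f(Y_t)\rangle$ for $0<t<1$ and all smooth $f$ of compact support. The laws of $Y_t$ then solve the continuity equation with velocity $\E(F_t|Y_t)$. By Theorem 8.3.1 of \citet{AGS}, the metric speed of a weakly continuous solution is at most the $L^2$-norm of its velocity, provided that this norm is integrable. So the distance between $Y_0$ and $Y_1$ is at most
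\begin{equation}\label{BB}
\int_0^1(\E\|F_t\|_\omega^2)^{1/2}dt .
\end{equation}

\textit{Construction of $F_t$.} Let $y_l=(\eta_l'-\eta_l)/\sqrt n$ with further independent copies $\eta_l'$. Exchanging $\eta_l$ and $\eta_l'$ shows
$$
\E\langle y_l,\nabla f(Y_t+\varrho y_l)\rangle=-\E\langle y_l,\nabla f(Y_t)\rangle=n^{-1/2}\E\langle\eta_l,\nabla f(Y_t)\rangle .
$$
Write $\partial_y$ for the derivative in direction $y$ and $\E_Z$ for integration over $Z$ alone. Then
$$
\frac d{dt}\E f(Y_t)=\frac12\E\langle D_t^{-1}Z,\nabla f(Y_t)\rangle-\frac14\sum_l\E\Phi(y_l),\qquad
\Phi(y)=\int_0^1\E_Z(\partial_y^2f)(Y_t+r\varrho y)\,dr .
$$
The derivative of $\Phi$ in direction $h$ is
$$
\partial_h\Phi(y)=\int_0^1\E_Z\big(2\partial_y\partial_hf+r\varrho\,\partial_y^2\partial_hf\big)(Y_t+r\varrho y)\,dr .
$$
Let $w=D_t^{-1}y$. Under $\E_Z$, shifting $Y_t$ by $uy$ amounts to multiplying by
$$
\exp\big(u\langle w,Z\rangle-u^2\|w\|^2/2\big)=\sum_{p\ge0}u^pH_p/p!\,.
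$$
The Hermite terms $H_p$ are orthogonal and homogeneous of degree $p$ in $w$, with $\E_ZH_p^2=p!\|w\|^{2p}$. Differentiating with respect to $u$ gives
$$
\partial_h\Phi(y)=\E_Z\big(\chi(y)\,\partial_hf(Y_t)\big),\qquad
\chi(y)=\sum_{p\ge1}\frac{(p+1)\varrho^{p-1}}{p!}H_p .
$$
If $\chi_3$ denotes the part of this sum with $p\ge3$, then
\begin{equation}\label{chi}
\E_Z\chi^2\le C\|w\|^2e^{2\|w\|^2},\qquad\E_Z\chi_3^2\le C\|w\|^6e^{2\|w\|^2}.
\end{equation}

Split the coordinates into the blocks $I_b=\{j:2^{-b-1}<\omega_j/C_0\le2^{-b}\}$, $b\ge0$. Let $y^b$ be the projection of $y$ onto block $b$, and $y^{b,s}=\sum_{b'<b}y^{b'}+sy^b$. Since $\Phi(0)=0$, we have $\Phi(y)=\sum_b\int_0^1(\partial_{y^b}\Phi)(y^{b,s})\,ds$. We may therefore take
$$
F_t=\frac12D_t^{-1}Z-\frac14\sum_bU^b,\qquad U^b=\sum_ly_l^b\int_0^1\chi(y_l^{b,s})\,ds .
$$
The point of this choice is that the velocity of a block involves no later block.

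\textit{Size of $F_t$.} Now let $y$ be distributed as $y_1$, with coordinates $y^{(j)}$. By the moment assumption and Jensen's inequality, $g_j=n(y^{(j)})^2/\log(2j)$ satisfies $\E\exp(g_j/C_1)\le2$ for some $C_1\ge1$ depending only on $C_0$. With sums over $j\in I_0\cup\ldots\cup I_b$, put
$$
N_b=\sum_j\log(2j)\le C(b+1)2^{b/\alpha},\qquad
q_b=\sum_j\frac{\log(2j)}{n(t+\sigma_j^2)} .
$$
As $\alpha>2$, we can fix $A$ such that $q_b\le\min\{1/(8C_1),N_b/(nt)\}$ for all $b$.

For $w=D_t^{-1}y^{b,1}$, the ratio $\|w\|^2/q_b$ is a convex combination of the $g_j$. So it has bounded moments of each order, and $\E e^{8\|w\|^2}\le2$. Likewise, $n\|y^b\|^2/N_b$ has bounded moments. Given $Z$, the summands of $U^b$ are i.i.d. Hence (\ref{chi}) and H\"older's inequality give
$$
\E\|U^b-\E(U^b|Z)\|^2\le CN_bq_b .
$$

In $\E(U^b|Z)$, the term $p=2$ vanishes because $y$ is symmetric. For real random variables $\phi$ we have $\|\E(y^b\phi)\|^2\le(2C_0/n)\E\phi^2$. Applied conditionally on $Z$, this shows that the terms $p\ge3$ have mean square at most $Cnq_b^3$. As $y$ has covariance $2K/n$, the term $p=1$ and $\frac12D_t^{-1}Z$ together contribute
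$$
-\sum_{j\in I_0\cup\ldots\cup I_{b-1}}K_{ij}(D_t^{-1}Z)_j-\frac12\sum_{j\in I_b}(K-I)_{ij}(D_t^{-1}Z)_j
$$
to coordinate $i\in I_b$ of $F_t$. For these pairs of indices, $\omega_i\le2\omega_{i\vee j}$. Altogether,
$$
(\E\|F_t\|_\omega^2)^{1/2}\le Ct^{-1/2}[K-I]+C\sum_b2^{-b/2}\Big(\sqrt{N_bq_b}+\sqrt{nq_b^3}\Big).
$$
Since $q_b\le\min\{1,N_b/(nt)\}$, both square roots have integral at most $CN_b/\sqrt n$. As $\sum_b2^{-b/2}N_b\le C$, the assertion follows from (\ref{BB}).

\textbf{b)} Let $(x,x')$ be any coupling of the two laws, and $Q_{ij}=\omega_{i\vee j}(K-K')_{ij}/\sqrt{\omega_i\omega_j}$. Then $[K-K']^2=\E\langle x-x',Q(x+x')\rangle$. Moreover, $\E\|Qx\|^2\le\|K\|\sum_{i,j}Q_{ij}^2\omega_j\le\|K\|\,[K-K']^2$, and analogously for $x'$. Now apply Cauchy-Schwarz.
\end{proof}

From now on, the process belongs to $\M$, $k$ is admissible and $n$ is large. We write $\tau=\lambda_k$ and abbreviate $\Pi_k,\hat\Pi_k,\Gamma_k^\dagger,\hat\Gamma_n,\hat\Gamma_n^\dagger,\hat\Psi_n$ by $\Pi,\hat\Pi,\Gamma^\dagger,\hat\Gamma,\hat\Gamma^\dagger,\hat\Psi$. An overline denotes the average over $t=1,\ldots,n$. With $S=n^{-1}\sum_{t=1}^nX_{t-1}\otimes\epsilon_t$, we have $\hat C_n=\Psi\hat\Gamma+S$ and hence
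\begin{equation}\label{D}
D=\hat\Psi-\Psi_k=S\hat\Gamma^\dagger+\Psi(\hat\Pi-\Pi).
\end{equation}
Since $\|D\|$ may be large, we use a second norm for vectors and operators:
$$
G=\Gamma+\tau I,\qquad|x|=\|G^{-1/2}x\|,\qquad|A|=\|G^{-1/2}AG^{1/2}\| .
$$
By iii), $\tr(G^{-1}\Gamma)\le k+\sum_{j>k}(k/j)^2\le2k$.

We write $\xi\prec b$ if $\|\xi1_{\mathcal A}\|_{L^p}\le C_{p,\varepsilon}n^\varepsilon b$ for all $p\ge1$ and $\varepsilon>0$, uniformly in all indices. The event $\mathcal A$ is at first the whole sample space. It will be reduced twice in Lemma \ref{lempert}, each time by a set of vanishing probability, which preserves earlier bounds. The relation $\prec$ absorbs powers of $\log n$. It is compatible with products (H\"older), with sums and integrals (Minkowski), and with maxima over polynomially many indices.

\begin{lemma}\label{lemconc}
a) Let $\xi_t=W_1X_{t-1}+W_2\epsilon_t$, with nonrandom operators of norm at most $n^C$ into a separable Hilbert space. Assume that its covariance operator $\Theta$ satisfies $\|\Theta\|\le C$ and $\tr\Theta\le CN$, where $1\le N\le n$. Then
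$$
\|\xi_t\|\prec\sqrt N,\qquad\|\overline\xi\|\prec\sqrt{N/n},\qquad\|\overline{\xi\otimes\xi}-\Theta\|\prec\sqrt{N/n}.
$$
b) For a nonrandom vector $f$, a nonrandom bounded operator $W$ into a Hilbert space and $p\ge2$,
$$
(\E\|WS^Tf\|^p)^{1/p}\le C_p\,n^{-1/2}\|W\Gamma^{1/2}\|_\HS\|\Sigma^{1/2}f\| .
$$
For $p=2$, equality holds with $C_2=1$.
\end{lemma}
\begin{proof}
The inequality in i), with the respective covariance operator, is preserved under linear maps and independent sums. By Minkowski's inequality applied to the squared coordinates, a vector satisfying it has $L^p$-norm at most $C_p$ times the square root of the trace of its covariance.

\textbf{a)} The first bound follows at once. For the others, cut $X_{t-1}=\sum_{h\ge0}\Psi^h\epsilon_{t-1-h}$ after $m=\lceil\log^2n\rceil$ terms. This changes $\xi_t$ by less than any power of $1/n$ in each $L^p$ and does not increase its covariance. Within each residue class modulo $m+1$, the truncated vectors are i.i.d., and their number $n'$ is of order $n/\log^2n$. This gives the second bound.

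For the third, we use Theorem 9 of \citet{KL}: for $n'$ i.i.d.\ centered subgaussian vectors with covariance $\Theta$ and $x\ge1$, the operator norm error of the sample covariance is at most $C\|\Theta\|(\sqrt\zeta+\zeta)$ with probability at least $1-e^{-x}$, where $\zeta=(\tr\Theta/\|\Theta\|+x)/n'$. Integrate over $x$ and average over the residue classes.

\textbf{b)} The variable $\langle S^Tf,x\rangle=n^{-1}\sum_t\langle X_{t-1},x\rangle\langle\epsilon_t,f\rangle$ is an average of martingale differences with independent factors. By Burkholder's inequality, its $L^p$-norm is at most $C_pn^{-1/2}\|\Gamma^{1/2}x\|\|\Sigma^{1/2}f\|$, with equality and $C_2=1$ for $p=2$. Now sum over the squared coordinates of $WS^Tf$.
\end{proof}

Empirical cross covariances are covered by a), as off-diagonal blocks for stacked vectors. The weighted resolvent expansion in the next proof follows \citet{CMS} and \citet{Mas}. Let $\lambda_{k+1/2}=(\lambda_k+\lambda_{k+1})/2$.

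\begin{lemma}\label{lempert}
The event $\mathcal A$ can be chosen with $\pr(\mathcal A)\to1$ uniformly, such that the following holds.\\
a) On $\mathcal A$, $\hat\lambda_k>\lambda_{k+1/2}>\hat\lambda_{k+1}$, $\|G^{1/2}\hat\Gamma^\dagger G^{1/2}\|\le6$ and $\sum_{h\ge0}|\hat\Psi^h|\le C\log n$. In particular, $\hat R=(I-\hat\Psi)^{-1}$ exists and $|\hat R|\le C\log n$.\\
b) $\|(\hat\Pi-\Pi)G^{1/2}\|\prec k\sqrt{\tau/n}$ and $\|DG^{1/2}\|\prec\sqrt{k/n}$.\\
c) For nonrandom $f$ with $\|\Sigma^{1/2}f\|\le1$,
\begin{gather*}
\|G^{1/2}\hat R^T\hat\Gamma^\dagger S^Tf\|\prec\sqrt{k/n},\qquad
\|G^{1/2}(\hat\Gamma^\dagger-\Gamma^\dagger)S^Tf\|\prec k/n,\\
\|G^{1/2}(\hat R^T\hat\Gamma^\dagger-R_k^T\Gamma^\dagger)S^Tf\|\prec k/n .
\end{gather*}
\end{lemma}
\begin{proof}
\textit{The projection.} Let $\mathcal E=\hat\Gamma-\Gamma$, $z=\lambda_{k+1/2}e^{i\phi}$ for $|\phi|\le\pi$, and
$$
W_\phi=\sum_j|\lambda_j-z|^{-1/2}v_j\otimes v_j,\qquad w_\phi=(1/k+|\phi|)^{-1}.
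$$
By iii),
$$
\lambda_j-\lambda_{k+1/2}\ge\lambda_j\frac{k+1-j}{2(k+1)}\quad(j\le k),\qquad
\lambda_{k+1/2}-\lambda_j\ge\tau\frac{j-k}{2j}\quad(j>k).
$$
Also, $|\lambda_j-z|$ is at least $|\lambda_j-\lambda_{k+1/2}|$ and at least $(\lambda_j+\lambda_{k+1/2})|\sin(\phi/2)|$. Together with $\lambda_j\le\tau k^2/j^2$ for $j>k$, this gives
$$
W_\phi\preceq W_0,\qquad\|GW_\phi^2\|\le Cw_\phi,\qquad\tr(\Gamma W_0^2)\le Ck\log(2k).
$$
We apply Lemma \ref{lemconc} a) to $w_\phi^{-1/2}W_\phi X_{t-1}$ and to $(G^{-1/2}X_{t-1},G^{-1/2}\epsilon_t)$ and obtain
\begin{equation}\label{WEW}
\|W_\phi\mathcal EW_\phi\|\prec\sqrt{w_\phi k/n},\qquad
\|G^{-1/2}\mathcal EG^{-1/2}\|+\|G^{-1/2}SG^{-1/2}\|\prec\sqrt{k/n}.
\end{equation}
As $w_0=k\le n^{1/2-\delta}$, we may reduce $\mathcal A$ to the event on which $\|W_0\mathcal EW_0\|\le\frac12$ and $\|G^{-1/2}\mathcal EG^{-1/2}\|\le\frac12$.

The operator $W_\phi(\Gamma-z)W_\phi$ is unitary. So, on $\mathcal A$, $\Gamma+u\mathcal E-z$ is invertible for $0\le u\le1$ and all $\phi$. Continuity of the eigenvalues in $u$ gives $\hat\lambda_k>\lambda_{k+1/2}>\hat\lambda_{k+1}$. From $G\preceq2(\hat\Gamma+\tau I)$ and $\hat\lambda_k\ge\tau/2$, we get $\|G^{1/2}\hat\Gamma^\dagger G^{1/2}\|\le6$.

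Furthermore, $(\hat\Gamma-z)^{-1}-(\Gamma-z)^{-1}=W_\phi N_\phi W_\phi$ with $\|N_\phi\|\le2\|W_\phi\mathcal EW_\phi\|$. The integral of this difference over the circle, divided by $2\pi i$, is $\hat\Pi-\Pi$. Hence
\begin{equation}\label{proj}
\|G^{1/2}(\hat\Pi-\Pi)W_0^{-1}\|\prec\tau\sqrt{k/n}\int_{-\pi}^\pi w_\phi\,d\phi\prec\tau\sqrt{k/n}.
\end{equation}
As $\|W_0\|^2\le Ck/\tau$, the first bound in b) follows. The second follows from it, (\ref{D}), (\ref{WEW}) and $k\tau\le2$.

\textit{Stability.} In the same way, using $\|G^{-1/2}\|\le\tau^{-1/2}$, we get $|D|\prec k/\sqrt n$. From $\Psi G\Psi^T\preceq G$ we have $|\Psi|\le1$ and $|\Psi_k|\le1$. Also $|\Psi_k^h|\le2\tau^{-1/2}s_1^h$. By (\ref{adm}),
$$
|R_k|\le\Lambda:=\sum_{h\ge0}|\Psi_k^h|\le C\log n .
$$
We reduce $\mathcal A$ once more by requiring $\Lambda|D|\le\frac12$. Expanding the powers of $\Psi_k+D$ and ordering the products by the number $p$ of factors $D$, we obtain $\sum_h|\hat\Psi^h|\le\sum_{p\ge0}\Lambda^{p+1}|D|^p\le2\Lambda$. This completes a).

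\textit{Proof of c).} By Lemma \ref{lemconc} b), $|S^Tf|\prec\sqrt{k/n}$, which together with a) gives the first bound.

Let $A$ be nonrandom with $\|G^{1/2}AG^{1/2}\|\le C\log n$, and put $A_0=G^{1/2}A\Gamma^{1/2}$. Since $\lambda_{k+1/2}W_0^2\preceq I+\Gamma W_0^2$,
$$
\|W_0A\Gamma^{1/2}\|_\HS^2\le C\tau^{-2}\big(\|A_0\|_\HS^2+\|A_0\|^2\tr(\Gamma W_0^2)\big)\le C\tau^{-2}k\log^3n .
$$
Lemma \ref{lemconc} b) and (\ref{proj}) now yield
\begin{equation}\label{flat}
\|G^{1/2}(\hat\Pi-\Pi)AS^Tf\|\prec k/n .
\end{equation}
The second bound follows from the identity
$$
\hat\Gamma^\dagger-\Gamma^\dagger=\hat\Gamma^\dagger(\hat\Pi-\Pi)(I-\Pi)+(\hat\Pi-\Pi)\Gamma^\dagger-\hat\Gamma^\dagger\mathcal E\Gamma^\dagger .
$$
For its first term, use (\ref{flat}) with $A=(I-\Pi)/\tau$ and $\tau\|G^{1/2}\hat\Gamma^\dagger G^{-1/2}\|\le6$. For the second, take $A=\Gamma^\dagger$. For the third, use (\ref{WEW}) and $|S^Tf|\prec\sqrt{k/n}$.

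Finally, $\hat R-R_k=R_kD\hat R$ and (\ref{D}) give
$$
\hat R^T\hat\Gamma^\dagger-R_k^T\Gamma^\dagger=\hat R^T\Big((\hat\Gamma^\dagger-\Gamma^\dagger)+\hat\Gamma^\dagger S^TR_k^T\Gamma^\dagger+(\hat\Pi-\Pi)\Psi^TR_k^T\Gamma^\dagger\Big).
$$
Here $\|G^{1/2}\hat R^TG^{-1/2}\|=|\hat R|\prec1$. The first term in the bracket has just been treated. The second contributes at most $12\|G^{-1/2}SG^{-1/2}\|\,|R_k|\,|S^Tf|\prec k/n$. The third is covered by (\ref{flat}) with $A=\Psi^TR_k^T\Gamma^\dagger$.
\end{proof}

\begin{proof}(\textbf{Theorem \ref{thmmain}})\\
Put $r_n'=\tau^{1-2/\alpha}/n$. Distinguishing $\tau\le n^{-1/4}$ and $\tau>n^{-1/4}$, we see that $n^\varepsilon r_n'\le Cr_n$ for $\varepsilon=(1-2/\alpha)/4$. So $\xi\prec r_n'$ implies $\xi=O_p(r_n)$. By iii), $\tau k^2/n\le Cr_n'$.

\textbf{a) The real data.} Summing (\ref{FAR}) gives
\begin{equation}\label{BN}
\sqrt n\bar X_n=n^{-1/2}\sum_{t=1}^nR\epsilon_t+n^{-1/2}R(X_0-X_n).
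\end{equation}
By (\ref{omega}), the eigenvalues of $\Omega$ below $n^{-2}$ have sum at most $C/n$. We apply Lemma \ref{lemclt} a), with $K=I$, to the remaining standardized coordinates of $R\epsilon_t$ and get
\begin{equation}\label{real}
d_2^2\big(\sqrt n\bar X_n,N(0,\Omega)\big)\le C/n .
\end{equation}

\textbf{b) Reduction of the bootstrap mean.} On $\mathcal A$, (\ref{BN}) also holds with $\hat R,\epsilon_t^*,X_t^*$. We first bound its boundary term. By Lemmas \ref{lemconc} and \ref{lempert}, $\max_t|X_t|+\max_t|\hat\epsilon_t|\prec\sqrt k$. The maximum of $|X_t^*|$ over $t\le n$ and over all bootstrap samples is therefore $\prec\sqrt k$, too. By Lemma \ref{lempert} b), the maxima of $\|DX_t\|$, $\|DX_t^*\|$ and $\|D\hat RX_t^*\|$ are all $\prec k/\sqrt n\le n^{-\delta}$. Now the identities
$$
\hat\epsilon_t=u_t-DX_{t-1},\qquad X_t^*=\Psi_kX_{t-1}^*+\epsilon_t^*+DX_{t-1}^*,\qquad\hat R=R_k+R_kD\hat R
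$$
show in turn that $\E^*\|\epsilon_1^*\|^2$, $\E^*\|X_n^*\|^2$ and $\E^*\|\hat R(X_0^*-X_n^*)\|^2$ are $O_p(1)$. So the boundary term has conditional mean square $O_p(1/n)$.

The main term is a normalized sum of $n$ draws from the centered values of $\hat R\hat\epsilon_t$. Removing a part $Y_t$ of these values changes its law by at most $\overline{\|Y\|^2}$ in $d_2^2$, as one sees by using the same draws. Let $b_t=X_t-X_{t-1}$. Then $\hat R\hat\epsilon_t=X_{t-1}+\hat Rb_t$ and $R_ku_t=X_{t-1}+R_kb_t$, so that
\begin{equation}\label{dec}
\hat R\hat\epsilon_t=R_ku_t+R_kS\hat\Gamma^\dagger\hat Rb_t+R_k\Psi(\hat\Pi-\Pi)\hat Rb_t .
\end{equation}
By Lemma \ref{lemconc},
\begin{equation}\label{bt}
|b_t|\prec\sqrt k,\qquad\|G^{-1/2}\,\overline{b\otimes b}\,G^{-1/2}\|\prec1 .
\end{equation}
Hence the last term of (\ref{dec}) has average squared norm at most
$$
\|R_k\|^2\|\Psi\|_\HS^2\|(\hat\Pi-\Pi)G^{1/2}\|^2\,|\hat R|^2\,\|G^{-1/2}\,\overline{b\otimes b}\,G^{-1/2}\|\prec\tau k^2/n,
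$$
which is $O_p(r_n)$.

The other two terms are a.s.\ orthogonal to the kernel of $\Omega_k$, as $\Sigma\preceq\Sigma_k$. Their sum equals $\sum_j\sqrt{\omega_j}(\eta_{tj}+\zeta_{tj})e_j$, where
$$
f_j=\omega_j^{-1/2}R_k^Te_j,\qquad\eta_{tj}=\langle u_t,f_j\rangle,\qquad
\zeta_{tj}=\langle b_t,\hat R^T\hat\Gamma^\dagger S^Tf_j\rangle .
$$
We have $\E\eta_{ti}\eta_{tj}=\delta_{ij}$ and $\|\Sigma^{1/2}f_j\|\le1$. Lemma \ref{lempert} c) and (\ref{bt}) give
\begin{equation}\label{zeta}
\zeta_{tj}\prec k/\sqrt n,\qquad\overline{\zeta_j^2}\prec k/n .
\end{equation}
Let $d$ be the number of $\omega_j\ge n^{-2}$. Then $d\le Cn^{2/\alpha}$, $\sum_{j>d}\omega_j\le C/n$, and $\|f_j\|\le Cn$ for $j\le d$. Since $\E(\eta_{tj}+\zeta_{tj})^21_{\mathcal A}\le C$, dropping the coordinates $j>d$ costs $O_p(1/n)$.

Let $\eta^*$ be drawn uniformly from the centered values of $(\eta_{tj}+\zeta_{tj})_{j\le d}$, $1\le t\le n$, and let $K$ be its conditional covariance matrix. Identifying $\mathbb R^d$ with the span of $e_1,\ldots,e_d$, we have shown
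\begin{equation}\label{red}
d_2^2\big(\sqrt n\bar X_n^*,H(\eta^*)\big)=O_p(r_n).
\end{equation}

\textbf{c) The assumptions of Lemma \ref{lemclt}.} Let $F:\mathbb R^d\to\mathcal H$ have the columns $f_j$, and write $\eta_t,\zeta_t$ for the vectors of the first $d$ coordinates. Apply Lemma \ref{lemconc} a) to $F^Tu_t$ and to $(G^{-1/2}X_{t-1},F^T\epsilon_t)$. This gives
$$
\|\overline{\eta\otimes\eta}-I\|\prec\sqrt{d/n},\qquad\|G^{-1/2}S^TF\|^2\prec(d+k)/n .
$$
By Lemma \ref{lempert} a) and (\ref{bt}), also $\|\overline{\zeta\otimes\zeta}\|\prec(d+k)/n$. So, with probability tending to 1, we have $\|K\|\le3$ and, by (\ref{zeta}), $\max_{t,\,j\le d}|\zeta_{tj}|\le1$.

From i), $\E\exp(\eta_{tj}^2/(4\kappa))\le\sqrt2$. By Markov's inequality, $\overline{\exp(\eta_j^2/(4\kappa))}\le xj^2$ holds for all $j$ with probability at least $1-3/x$. Adding $\zeta_{tj}$ and centering only changes the constants, by Jensen's inequality. Thus Lemma \ref{lemclt} a) applies with probability at least $1-3/x-o(1)$, with $C_0$ depending on $x$. It follows that
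\begin{equation}\label{bootclt}
d_2^2\big(H(\eta^*),N(0,\Omega_k)\big)=O_p(1)\big(1/n+[K-I]^2\big).
\end{equation}

\textbf{d) Expansion of $K$.} Put $x_j=\sqrt{\omega_j}\,\Gamma^\dagger e_j$, so that $\langle\Gamma x_j,x_j\rangle=\ell_j$. We claim
\begin{equation}\label{exp}
[K-I-M]^2=O_p(r_n),\qquad\text{where }M_{ij}=\langle Sx_j,f_i\rangle+\langle Sx_i,f_j\rangle .
\end{equation}
By (\ref{omega}), a matrix whose entries have second moments at most $C/n$ on $\mathcal A$ contributes $O_p(1/n)$. This includes entries which are $\prec k/n$, because $k\le n^{1/2-\delta}$. By (\ref{zeta}) and $\overline{\eta_j}\prec n^{-1/2}$,
$$
K_{ij}-\overline{\eta_i\eta_j}-\overline{\zeta_i\eta_j}-\overline{\eta_i\zeta_j}\prec k/n .
$$

Consider the mixed terms. Let $c_j=\E\eta_{tj}b_t$. Then $|c_j|\le2$, and $|\overline{\eta_jb}-c_j|\prec\sqrt{k/n}$ by Lemma \ref{lemconc} a). So Lemma \ref{lempert} c) gives
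$$
\overline{\zeta_i\eta_j}-\langle S\Gamma^\dagger R_kc_j,f_i\rangle\prec k/n .
$$
From $R_kb_t=R_ku_t-X_{t-1}$ we get $R_kc_j=\sqrt{\omega_j}e_j-g_j$, where $g_j=\E\eta_{tj}X_{t-1}$ satisfies $|g_j|\le1$. By Lemma \ref{lemconc} b), $\E\langle S\Gamma^\dagger g_j,f_i\rangle^2\le2/n$. Hence the two mixed terms give $M_{ij}$ up to negligible entries.

It remains to treat $\overline{\eta_i\eta_j}-\delta_{ij}$. Write $\eta_{tj}=\langle\epsilon_t,f_j\rangle+\xi_{tj}$, where $\xi_{tj}=\langle\Psi(I-\Pi)X_{t-1},f_j\rangle$ has variance $\nu_j\le\min(1,C\tau/\omega_j)$. Then
\begin{equation}\label{nu}
\sum_{i,j}\omega_{i\vee j}\nu_i\le C\sum_ii\min(i^{-\alpha},\tau)\le C\tau^{1-2/\alpha}.
\end{equation}
After centering, $\eta_{ti}\eta_{tj}-\xi_{ti}\xi_{tj}$ is a martingale difference with bounded variance, so its average is negligible. Lemma \ref{lemconc} a), applied to $(\xi_{ti}/\sqrt{\nu_i+\tau},\xi_{tj})$, gives
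$$
\big(\overline{\xi_i\xi_j}-\E\xi_{ti}\xi_{tj}\big)^2\prec(\nu_i+\tau)/n .
$$
By (\ref{nu}), the weighted sum of these terms is $\prec r_n'$. This proves (\ref{exp}).

\textbf{e) The upper bound.} By Lemma \ref{lemconc} b) and Minkowski's inequality,
\begin{equation}\label{M4}
(\E[M]^4)^{1/2}\le\frac Cn\sum_{i,j}\omega_{i\vee j}(\ell_i+\ell_j)\le C\frac{V_k}n .
\end{equation}
Together with (\ref{red}), (\ref{bootclt}) and (\ref{exp}), this gives $d_2^2(\sqrt n\bar X_n^*,N(0,\Omega_k))=O_p(V_k/n+r_n)$. Assertion a) follows from (\ref{real}) and the triangle inequality.

\textbf{f) The lower bound.} Let $\sigma_{ij}=\langle\Sigma f_i,f_j\rangle$, so that $|\sigma_{ij}-\delta_{ij}|\le\sqrt{\nu_i\nu_j}$. By (\ref{ell}), (\ref{adm}) and Lemma \ref{lemL}, $\ell_j\le CL_n$. Therefore
$$
n\E M_{ij}^2=\sigma_{ii}\ell_j+\sigma_{jj}\ell_i+2\sigma_{ij}\langle\Gamma x_i,x_j\rangle\ge\ell_i+\ell_j-CL_n(\nu_i+\nu_j).
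$$
The terms of $V_k$ with $i\vee j>d$ sum to at most $CL_n\sum_ii\min(n^{-2},i^{-\alpha})\le C$. With (\ref{nu}), we conclude that $\E[M]^2\ge2V_k/n-Cr_n$.

Suppose that $V_k/n\ge C_1r_n$ with a large constant $C_1\ge1$. Take a second, independent sample and mark its quantities by a prime. As $\E M=0$, we have $\E[M-M']^2=2\E[M]^2\ge2V_k/n$. The Paley-Zygmund inequality and (\ref{M4}) give
$$
\pr\big([M-M']^2\ge V_k/n\big)\ge c_1,
$$
where $c_1>0$ does not depend on $C_1$. We now apply (\ref{exp}), Lemma \ref{lemclt} b) with $\|K\|,\|K'\|\le3$, and (\ref{red}). If $C_1$ and $n$ are large enough, the two bootstrap laws of $\sqrt n\bar X_n^*$ are at distance at least $\frac1{10}\sqrt{V_k/n}$ with probability at least $c_1/2$. On this event, one of them is at least half as far from the law of $\sqrt n\bar X_n$. By symmetry,
\begin{equation}\label{lowV}
\pr\big(\Delta_n\ge V_k/(400n)\big)\ge c_1/4 .
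\end{equation}

By assertion a), there is $C_2\ge1$ such that $B_k\ge C_2(V_k/n+r_n)$ implies $\pr(\Delta_n\ge B_k/4)\ge\frac12$. This proves assertion b) in that case. Otherwise $B_k+V_k/n\le(C_2+1)(V_k/n+r_n)$. Then the hypothesis of b), with $C=(C_1+1)(C_2+1)$, implies $V_k/n\ge C_1r_n$ and $B_k+V_k/n\le2(C_2+1)V_k/n$. So (\ref{lowV}) completes the proof.
\end{proof}

\begin{proof}(\textbf{Theorem \ref{thmk}})\\
\textbf{a)} The upper bound follows from Theorems \ref{thmbv} a) and \ref{thmmain} a), as $L(1/\lambda_k)\le CL_n$.

For the converse, if $\lambda_k\ge L_n/n$, take the process of Theorem \ref{thmbv} b) with $y=(v_1+v_{k+1})/\sqrt2$. Otherwise $\lambda_k\le n^{-1/2}$ for large $n$, hence $L_n\le2L(1/\lambda_k)$, and we take the process of Theorem \ref{thmbv} c). In both cases $B_k+V_k/n\ge c(\lambda_k+L_n/n)$. Since $L_n\to\infty$, this is of larger order than $r_n$, and Theorem \ref{thmmain} b) applies.

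\textbf{b)} Define $k$ by $\lambda_{k+1/2}\ge1/n>\lambda_{k+3/2}$. By iii), $1/n\le\lambda_k\le a^{-2}/n$ and $k\le(2n)^{1/\alpha}$. So $k$ and $k+1$ are admissible for large $n$ if we take $\delta<\frac12-\frac1\alpha$. By Lemma \ref{lempert} a), $\hat\lambda_k>1/n>\hat\lambda_{k+2}$ with probability tending to 1. The rule then selects $k$ or $k+1$, and a) applies to both.

\textbf{c)} In Theorem \ref{thmbv} b), take $y_j^2$ proportional to $1/(j\log^2j)$ for $j\ge2$. The terms $k<j\le2k$ give $B_k\ge ck^{-\alpha}/\log^4(2k)$. As $a_j\le\alpha j^{-\alpha-1}$, condition (\ref{FNcond}) implies $k^{2\alpha+2}=O(n^{1/4})$. Hence $k$ is eventually admissible with $\delta=\frac14$, and $n^{1/8}B_k\to\infty$ because $\alpha/(8\alpha+8)<\frac18$. Since $V_k/n+r_n=O(n^{-1/2})$, Theorem \ref{thmmain} a) gives $\Delta_n/B_k\to1$ in probability.

\textbf{d)} Here $\hat\Psi^Tv_1=\hat\Gamma^\dagger S^Tv_1$. By Lemma \ref{lemconc} b), $\E\|\Gamma^\dagger S^Tv_1\|^2=n^{-1}\sum_{j\le k}j^\alpha\ge ck/(n\tau)$, and the fourth moment is at most a constant times the square of the second. So $\|\Gamma^\dagger S^Tv_1\|^2\ge ck/(n\tau)$ with probability at least $c$. By Lemma \ref{lempert} c), $\|(\hat\Gamma^\dagger-\Gamma^\dagger)S^Tv_1\|^2\prec k^2/(n^2\tau)$, which is negligible in comparison. Finally, $\tau=k^{-\alpha}=O(L_n/n)$ implies $k/(n\tau)\to\infty$.
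\end{proof}

\begin{proof}(\textbf{Theorem \ref{thmlow}})\\
We use Le Cam's two-point method. Fix an orthonormal basis $(v_j)$, and construct $i_j,\mu_j,q$ as in (\ref{chain}) from $(\lambda_j^0)$. Let $m=L(n^{1/(2q)})-1$. For large $n$, Lemma \ref{lemL} and (\ref{chain}) give
$$
L_n/(4q)\le m\le L_n,\qquad\mu_{m+1}\ge\pi_m^{2q}>n^{-1/2}.
$$
Put $\varepsilon=\frac12\sqrt{m/n}$. For $\theta\in\{0,\varepsilon/m\}$, let $Z_t$ be the stationary scalar autoregression
$$
Z_t=\theta(Z_{t-1}+\ldots+Z_{t-m})+\zeta_t
$$
with i.i.d.\ standard normal $\zeta_t$. Define $X_t$ by (\ref{shift}) from $(\lambda_j^0)$ and this $Z_t$, using only $i_1,\ldots,i_m$ in the first sum and all other indices in the second.

\textbf{a) Both processes belong to $\M$.} They are Gaussian FAR(1)-processes. The operator $\Psi$ has rank at most $m$. It is the sum of a weighted shift with weights $\sqrt{\mu_{j+1}/\mu_j}\le s_j/2$, $j<m$, and of $\theta\sum_{j\le m}\mu_j^{-1/2}v_{i_j}\otimes v_1$. As $2\theta\le\mu_{m+1}\le1$, the latter operator has norm at most
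$$
2\theta/\sqrt{\mu_m}\le\sqrt{\mu_{m+1}/\mu_m}\le s_m/2 .
$$
This gives ii).

The spectral density of $Z_t$ shows that the covariance matrix of $(Z_1,\ldots,Z_m)$ has its eigenvalues in $[(1+\varepsilon)^{-2},(1-\varepsilon)^{-2}]$. So $\Gamma$ is injective, and all ratios $\lambda_j/\lambda_j^0$ lie in the same interval. We have $i_m\le\mu_m^{-1/2}\le n^{1/4}$ and hence $\varepsilon i_m\to0$. Therefore the eigenvalues of $\Gamma$ on the span of $v_1,\ldots,v_{i_m}$ stay above $\lambda^0_{i_m+1}$, and $\lambda_j=\lambda_j^0$ for $j>i_m$. For $j\le i_m$, the ratios $\lambda_{j+1}/\lambda_j$ change by factors $1+o(1/i_m)$. Since $a'>a$ and $\alpha'>\alpha$, iii) holds for large $n$.

\textbf{b) They cannot be told apart.} The data are equivalent to $Z_{1-m},\ldots,Z_n$, together with independent variables whose law does not depend on $\theta$. Splitting off the first $m$ values, the Kullback-Leibler divergence of the law for $\theta=\varepsilon/m$ from that for $\theta=0$ is
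$$
O(m\varepsilon^2)+\frac n2\theta^2\,\E_\theta(Z_1+\ldots+Z_m)^2\le o(1)+\frac{nm\theta^2}{2(1-\varepsilon)^2}=\frac18+o(1).
$$
By Pinsker's inequality, the total variation distance is at most $\frac13$ for large $n$.

\textbf{c) Their sample means have different laws.} For $\theta=0$, $\langle\sqrt n\bar X_n,v_1\rangle$ has variance 1. For $\theta=\varepsilon/m$, the autocovariances $\gamma(h)$ of $Z_t$ are nonnegative, with $\gamma(0)\ge1$. The Yule-Walker equations then give $\gamma(h)\ge\theta$ for $1\le h\le m$. So the variance is at least
$$
1+2\theta\sum_{h=1}^m(1-h/n)\ge1+\varepsilon .
$$
By (\ref{sd}), the two laws of $\sqrt n\bar X_n$ are at distance at least $\varepsilon/3$. The events that $\hat H_n$ is closer than $\varepsilon/6$ to the first and to the second law are thus disjoint. By b), one of them has probability at most $\frac23$ under the corresponding process. As $(\varepsilon/6)^2\ge L_n/(576qn)$, the theorem follows.
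\end{proof}

\end{document}
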